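# A Nearly Tight $\kappa^{3/2}n$ Lower Bound for Following the Infeasible Central Path of $P_*(\kappa)$-horizontal Linear Complementarity Problems with Large Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infeasible interior-point algorithm of Asadi and Mansouri for $P_*(\kappa)$-horizontal linear complementarity problems (HLCPs) halves the residual in $O(K^2n)$ main iterations, where $K=1+4\kappa$. In this paper we study how far this bound can be lowered. We consider all methods that use the same starting point and move along line segments in a two-sided neighborhood of the infeasible central path. For fixed $\eta>0$, large $n$ and $n^\eta\le K\le 2^{n^{1/16}}$, we construct problems on which every such method needs $\Omega(K^{3/2}n/\log^{30}K)$ steps to reduce the residual by a constant factor. This is tight up to the logarithmic factor, because a path with $O(K^{3/2}n)$ segments always exists. We also give an algorithm that solves $O(\min\{K^{7/4}n,K^{3/2}n^{3/2}\}\log 2K)$ linear systems per halving. Finally, for fixed $\kappa<1/4$ we show that $O(n^{1/(2-\log_2K)})$ adaptive full-Newton steps per halving suffice, which is sublinear in $n$.

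**Keywords:** Horizontal linear complementarity problem, infeasible interior-point method, central path, handicap, lower bound.

## 1 Introduction

Interior-point methods (IPMs) for $P_*(\kappa)$ problems go back to Kojima et al. [1]. Put $K=1+4\kappa$. Feasible IPMs halve the barrier parameter in $O(K\sqrt n)$ iterations, and recently Ma, Végh and Vladu [2] obtained the alternative bound $O(\sqrt K\,n^{9/8})$. The bounds for infeasible IPMs (IIPMs) are larger in both parameters. Potra and Sheng [3] proved $O(K^2n)$. Asadi and Mansouri [4] obtained the same number of main iterations by combining the full-Newton steps of Roos [5] with Darvay's direction [6]. This order is also that of the recent unified analysis of Lee and Yun [7], who report it as the best known for full-Newton step IIPMs. The adaptive method of Lesaja and Potra [8] does not improve it.

The closest lower bounds concern linear programming. Gu and Roos [9] showed that a parameter in the analysis of [5] can be as large as its upper estimate, but this does not bound the number of adaptive steps. Deza et al. [10] bent the feasible central path by repeating constraints of a Klee–Minty cube. Mut and Terlaky [11] used such cubes to force $n^{1/2-\epsilon}$ iterations of a predictor-corrector method. Allamigeon et al. [12, 13] bounded whole classes of methods by counting the segments of polygonal lines near the central path, and we adopt this measure.

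Our main result is that the worst-case number of segments for the standard infeasible central path is $K^{3/2}n$, up to a power of $\log K$. It holds for a constant reduction of the residual, in a fixed two-sided neighborhood, when $n^\eta\le K\le2^{n^{1/16}}$ (Theorems 5.2 and 5.5). Consequently, a bound $O(K^an^c)$ valid for all $n$ and $\kappa$ for a method of this class must have
$$a\ge 3/2\qquad\text{and}\qquad c\ge1 .$$
So the infeasible path is harder to follow than the feasible one in each of the two parameters. For the search direction of [4], with updates $\theta\le1/2$, positivity of the iterates can replace the neighborhood condition (Corollary 5.3). The exponent $a=3/2$ is attained by an algorithm with $c=3/2$, up to a factor $\log 2K$ (Theorem 5.6). Some restriction on $\kappa$ is necessary, since for $\kappa<1/4$ the dependence on $n$ is sublinear (Theorem 5.9).

Two ingredients of the construction are classical: folding of Klee–Minty type, as in Murty's parametric linear programs [14], and many repeated variables, as in [10]. The new part is a tree of folds whose oscillations multiply from level to level, while their contributions to the handicap do not.

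Section 2 fixes the class of methods and collects two inequalities. The hard problems are built in Section 3 and analyzed in Section 4. Section 5 derives the complexity bounds, and Section 6 lists open questions.

Products, quotients and square roots of vectors are componentwise. We write $e$ for the all-one vector, $e_j$ for a unit vector, $\|\cdot\|$ for the 2-norm and $\log$ for the logarithm to base 2. For a real number $a$ we put $[a]_\pm=\max\{\pm a,0\}$.

## 2 Preliminaries

### 2.1 The problem and its perturbations

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP is
$$Qx+Rs=b,\qquad x,s\ge0,\qquad xs=0. \tag{$P$}$$
Let $L=\{(u,w):Qu+Rw=0\}$. The problem is $P_*(\kappa)$ if
$$\sum_j[u_jw_j]_-\le K\sum_j[u_jw_j]_+\qquad\text{for all }(u,w)\in L. \tag{1}$$
The least such $\kappa$ is the handicap.

The algorithm of [4] starts from $(\rho_pe,\rho_de)$, which is assumed to dominate a solution. After scaling we may take $\rho_p=\rho_d=1$. We therefore call $(P)$ *normalized* if it has a solution with $x^*,s^*\le e$, and we always start from $(e,e)$. With $r^0=b-Qe-Re$, the perturbed problems are
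$$b-Qx-Rs=\nu r^0,\qquad x,s\ge0,\qquad 0<\nu\le1. \tag{$P_\nu$}$$
Their equations are equivalent to
$$(x,s)\in\nu(e,e)+(1-\nu)(x^*,s^*)+L. \tag{2}$$
Each $(P_\nu)$ has a unique feasible point $(x(\nu),s(\nu))$ with $x(\nu)s(\nu)=\nu e$ [4, Section 3.1]. These points form the infeasible central path.

### 2.2 Path-following methods

For $0<\gamma<1$ let
$$\mathcal N(\gamma)=\{(x,s,\nu):(x,s)\text{ is feasible for }(P_\nu),\ \ \gamma\nu e\le xs\le\gamma^{-1}\nu e\}.$$
A *$\gamma$-path* is a polygonal line in $\mathcal N(\gamma)$ that starts at $(e,e,1)$ and along which $\nu$ does not increase. The directions and lengths of its segments are arbitrary.

The full-Newton step of [4] leads from a positive feasible point $(x,s)$ of $(P_\nu)$ to the point $(x^+,s^+)$ determined by
$$b-Qx^+-Rs^+=\nu^+r^0,\qquad sx^++xs^+=2\sqrt{\nu xs},\qquad \nu^+=(1-\theta)\nu. \tag{3}$$
It is a feasibility step if $\theta>0$ and a centering step if $\theta=0$. Proximity is measured by $\delta(x,s;\nu)=\|e-v\|$, where $v=\sqrt{xs/\nu}$.

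### 2.3 Some useful tools

Both lemmas below are standard. The second is a form of [4, Lemma 4.6].

**Lemma 2.1.** *Let $(u,w)\in L$. If $uw=f-g$ with $f,g\ge0$, then $e^Tg\le Ke^Tf$. In particular, $\|du-w/d\|\le\sqrt K\,\|du+w/d\|$ for every vector $d>0$.*

*Proof.* By (1), $e^Tg=e^Tf-u^Tw\le e^Tf+(K-1)\sum_j[u_jw_j]_+\le Ke^Tf$. For the second claim use $4uw=(du+w/d)^2-(du-w/d)^2$. □

**Lemma 2.2.** *If $(P)$ is normalized and $(x,s)$ is feasible for $(P_\nu)$, then both $\nu e^T(x+s)$ and $s^Tx^*+x^Ts^*$ are at most $K(n\nu+x^Ts)$.*

*Proof.* Let $\bar x=\nu e+(1-\nu)x^*$ and $\bar s=\nu e+(1-\nu)s^*$. Then $\bar x\bar s\le\nu e$. Lemma 2.1, applied to $(x-\bar x,s-\bar s)$, gives $s^T\bar x+x^T\bar s\le K(n\nu+x^Ts)$. Finally, $(\bar x,\bar s)$ dominates both $\nu(e,e)$ and $(x^*,s^*)$. □

## 3 A family of hard problems

We first build a linear system in pairs $(x_j,s_j)$, some auxiliary variables and a parameter $t$. In Section 5 it will become $(P_\nu)$ with $t=1/\nu$. We write $\pi_j=x_js_j$. A solution is called nonnegative or positive if all its pairs are.

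### 3.1 Chains

Let $T(p)=2|p|-1$ on $[-1,1]$. For $B=2^l\ge2$, let $T_B$ be the $l$-th iterate of $T$. At consecutive multiples of $2/B$, the function $T_B$ takes the values $1$ and $-1$ alternately.

A *chain of gain $B=2^l$ and level $D$* has pairs $(x_k',s_k')$ and $(x_k'',s_k'')$, auxiliary variables $p_0,\dots,p_l,q_0,\dots,q_l$, and, for $1\le k\le l$, the equations
$$\begin{aligned}
p_k&=x_k'-x_k'', & s_k'&=\tfrac12 4^kD+2q_{k-1}-q_k,\\
p_{k-1}&=2(x_k'+x_k'')-1,\qquad & s_k''&=\tfrac12 4^kD+2q_{k-1}+q_k .
\end{aligned} \tag{4}$$

**Lemma 3.1.** *Fix $q_0$ with $|q_0|\le D-4$.*

*(a) Every nonnegative solution of (4) has $|q_l|\le B^2D$.*

*(b) For each $p_l\in[-1,1]$ there is a nonnegative solution with all $\pi_j=0$ and $p_0=T_B(p_l)$.*

*(c) For each $p_0\in[-\frac12,0]$ there is a positive solution with all $\pi_j=1$ and $p_l\in[-\frac12,0]$.*

*Proof.* Put $S_k=\frac124^kD+2q_{k-1}$. If $|q_{k-1}|\le4^{k-1}D-4$, then $8\le S_k\le4^kD-8$. The conditions $s'_k,s''_k\ge0$ mean $|q_k|\le S_k$. So these bounds propagate, which proves (a). They also apply in the two constructions below.

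For (b), take $x_k'=[p_k]_+$ and $x_k''=[p_k]_-$ for $k=l,\dots,1$. Then, for $k=1,\dots,l$, take $q_k=S_k$ if $p_k\ge0$ and $q_k=-S_k$ otherwise.

For (c), suppose that $p_{k-1}\in[-\frac12,0]$, and let $X=(p_{k-1}+1)/2\in[\frac14,\frac12]$. Since $2S_kX\ge4$, there are $0<x_k'\le x_k''$ with sum $X$ and product $X/(2S_k)$. Their reciprocals $s_k',s_k''$ have sum $2S_k$. Put $q_k=(s_k''-s_k')/2$ and $p_k=x_k'-x_k''\in[-\frac12,0]$. □

### 3.2 The tree system

Let $m\ge1$, let $B_1,\dots,B_m\ge2$ be powers of 2, and let $\sigma\ge16$ be a power of 4. Put $H_0=1$, $H_h=B_1\cdots B_h$ and $H=H_m$. We assume
$$B_h\le\min\{\sigma,\,2H_{h-1}\}\quad(1\le h\le m),\qquad \sigma\le H. \tag{5}$$
For the given $\gamma$ we define
$$\Gamma=\frac8{\gamma^2},\qquad n_1=2^{2m+1},\qquad D_m=2^{m+2}n_1\Gamma,\qquad D_{h-1}=7B_hD_h,\qquad k_0=\Big\lceil\frac{4D_0}{\sigma}\Big\rceil .$$

Take a complete binary tree whose leaves have height 0 and whose root $o$ has height $m$. A node $\alpha$ of height $h$ has auxiliary variables $y_\alpha,w_\alpha,z_\alpha$, related by
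$$z_\alpha=w_\alpha+D_hy_\alpha. \tag{6}$$

A node $\alpha$ of height $h\ge1$, with children $\alpha'$ and $\alpha''$, carries its own chain of gain $B_h$ and level $3D_h$. The chain is attached by
$$\begin{gathered}
p_l=y_{\alpha'},\qquad y_\alpha=p_0+2B_h(y_{\alpha'}-y_{\alpha''}),\\
q_0=z_\alpha,\qquad w_{\alpha'}=2B_hz_\alpha+q_l/B_h,\qquad w_{\alpha''}=-2B_hz_\alpha .
\end{gathered} \tag{7}$$

A leaf $\alpha$ carries a pair $(x_\alpha,s_\alpha)$ and $k_0$ *ballast pairs* $(x_{\alpha j},s_{\alpha j})$, with
$$x_\alpha=\frac{\gamma t}8-y_\alpha,\qquad s_\alpha=c_\alpha-z_\alpha+\frac{4D_0}{k_0}\sum_{j=1}^{k_0}(s_{\alpha j}-1),\qquad x_{\alpha j}=s_{\alpha j}. \tag{8}$$
The constants $c_\alpha$ are chosen in Lemma 3.2.

Lastly, a *final chain* of gain $\sqrt\sigma$ and level $D_m$ is attached to the root by
$$p_l=y_o,\qquad q_0=0,\qquad w_o=q_l/\sigma. \tag{9}$$
We denote its variable $p_0$ by $F$.

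The division by $B_h$ in (7) keeps $D_0$, and hence the dimension, small. The terms with coefficient $2B_h$ cancel when the two children have equal values of $y$. Their purpose is to keep the successive divisions from accumulating in the handicap.

By (5), $\log H_h\le2^h-1$ and $\log B_h\le 2^{h-1}$. Hence there are at most $(m+2)2^m\le n_1$ non-ballast pairs. Since $D_0=7^mHD_m$, the total number $n_0$ of pairs satisfies
$$n_0\le n_1+2^mk_0\le130\cdot28^mn_1\frac{H}{\sigma\gamma^2}\le\frac{2^{15m}H}{\sigma\gamma^2}. \tag{10}$$

### 3.3 Two particular solutions

Suppose that $|y_\alpha|\le1$ and $|w_\alpha|\le D_h$ at a node of height $h$. Then $|z_\alpha|\le2D_h\le3D_h-4$. If $h\geq 1$ and the chain at $\alpha$ is nonnegative, Lemma 3.1(a) gives
$$|w_{\alpha'}|,\ |w_{\alpha''}|\le4B_hD_h+3B_hD_h=D_{h-1}. \tag{11}$$

**Lemma 3.2.** *There are constants $c_\alpha\ge-2D_0$ for which the system with $t=1$ has a positive solution $(\hat x,\hat s)$ with $\hat x\hat s=e$ and $\hat x_\alpha\ge\gamma/8$ at every leaf.*

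*Proof.* Lemma 3.1(c), applied to the final chain with $p_0=0$, gives $y_o\in[-\frac12,0]$. By part (a), $|w_o|\le D_m$.

We descend the tree. At an inner node we apply Lemma 3.1(c) with $p_0=y_\alpha$ and $q_0=z_\alpha$, and we put $y_{\alpha'}=y_{\alpha''}=p_l$. By (11), each leaf is reached with $y_\alpha\in[-\frac12,0]$ and $|z_\alpha|\le2D_0$. There we set the ballast variables to 1, $\hat x_\alpha=\gamma/8-y_\alpha$ and $c_\alpha=z_\alpha+1/\hat x_\alpha$. □

These constants are fixed from now on.

**Lemma 3.3.** *Let $0<t\le8/\gamma$. Prescribe ballast values $s_{\alpha j}\ge2$ and a value $w_o\in[-D_m,D_m]$. Then the system without the final chain has a nonnegative solution with these values, with all non-ballast products zero, and with $y_o=T_H(\gamma t/8)$.*

*Proof.* Put $y_\alpha=\gamma t/8$ at the leaves and $y_\alpha=T_{H_h}(\gamma t/8)$ at height $h\geq 1$. Determine the other variables from the root downwards by Lemma 3.1(b) and (11). At a leaf, $x_\alpha=0$ and $s_\alpha\ge-2D_0-2D_0+4D_0=0$. □

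## 4 Analysis of the tree system

The *homogeneous system* is obtained by deleting $t$ and all constant terms. Subsections 4.1 and 4.2 concern its solutions, whose entries may have any signs.

### 4.1 An upper bound for $y_\alpha z_\alpha$

**Lemma 4.1.** *Every homogeneous solution of a chain of gain $B$ satisfies*
$$p_0q_0-p_lq_l=\sum_j\pi_j. \tag{12}$$
*Moreover, there are numbers $|\phi|\le B$ and $\chi_j\in[0,1]$, depending on the solution, such that*
$$\phi p_lq_0-p_lq_l=\sum_j\chi_j\pi_j,\qquad(p_0-\phi p_l)q_0=\sum_j(1-\chi_j)\pi_j. \tag{13}$$

*Proof.* We have $x_k's_k'+x_k''s_k''=p_{k-1}q_{k-1}-p_kq_k$, and (12) follows by summation.

Next we construct another solution $(\tilde x,\tilde p)$ of the equations for $(x,p)$, starting from $\tilde p_l=p_l$. Suppose that $\tilde p_k=ap_k$ with $a\in[0,1]$. If $x_k'x_k''\le0$, multiply both numbers by $a$. Otherwise, first subtract from both the one of smaller absolute value, and then multiply by $a$. Call the results $\tilde x_k'$ and $\tilde x_k''$.

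In both cases their difference is $\tilde p_k$, and each lies between 0 and its original. Also, $\tilde p_{k-1}=2(\tilde x_k'+\tilde x_k'')$ lies between 0 and $p_{k-1}$, and $|\tilde p_{k-1}|\le2|\tilde p_k|$.

Thus $\tilde x_j=\chi_jx_j$ and $\tilde p_0=\phi p_l$ with $\chi_j\in[0,1]$ and $|\phi|\le B$. Applying (12) to $(\tilde x,\tilde p,s,q)$ gives the first identity in (13). Subtracting it from (12) gives the second. □

Consider a node $\alpha$ of height $h\ge1$, and write $B=B_h$. By (7), $y_\alpha=a_1+a_2+a_3$, where
$$a_1=(2B+\phi)y_{\alpha'},\qquad a_2=-2By_{\alpha''},\qquad a_3=p_0-\phi y_{\alpha'}.$$
Let $\lambda=(2B+\phi)/(2B+\phi/B)$, which lies in $[\frac12,2]$. From (7) and (13), with sums over the chain at $\alpha$,
$$a_1z_\alpha=\lambda y_{\alpha'}w_{\alpha'}+\frac\lambda B\sum_j\chi_j\pi_j,\qquad a_2z_\alpha=y_{\alpha''}w_{\alpha''},\qquad a_3z_\alpha=\sum_j(1-\chi_j)\pi_j. \tag{14}$$
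Adding these identities, we obtain
$$y_\alpha z_\alpha=\lambda y_{\alpha'}w_{\alpha'}+y_{\alpha''}w_{\alpha''}+\sum_j\omega_j\pi_j,\qquad\frac1{2B}\le\omega_j\le1. \tag{15}$$

For a leaf put $J_\alpha=\frac{4D_0}{k_0}\sum_js_{\alpha j}$, and let $J=\max_\alpha|J_\alpha|$. By (8),
$$x_\alpha s_\alpha=y_\alpha z_\alpha-J_\alpha y_\alpha. \tag{16}$$
Let $\Pi_\alpha$ be the sum of $[\pi_j]_+$ over the non-ballast pairs in the subtree rooted at $\alpha$. The final chain belongs to no subtree.

**Lemma 4.2.** *Every solution of the homogeneous system without the final chain satisfies, at each node of height $h$,*
$$y_\alpha z_\alpha\le2^h\Pi_\alpha+\frac{J}{H_h}|y_\alpha| .$$

*Proof.* For leaves this follows from (16). Let $h\ge1$ and $\zeta=J/H_h$. The claim is unchanged if the solution is negated. So we may assume $y_\alpha>0$ and $z_\alpha>\zeta$, the other cases being trivial.

By (6) and induction,
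$$y_{\alpha'}w_{\alpha'}\le y_{\alpha'}z_{\alpha'}\le2^{h-1}\Pi_{\alpha'}+B\zeta|y_{\alpha'}|,$$
and likewise for $\alpha''$. Furthermore, $\lambda B|y_{\alpha'}|\le|a_1|$, $B|y_{\alpha''}|\le|a_2|$ and $\lambda\le 2\le B$. Hence (14) gives
$$\begin{aligned}
a_1(z_\alpha-\zeta)&\le2^h\Pi_{\alpha'}+\textstyle\sum_j\chi_j[\pi_j]_+,\\
a_2(z_\alpha-\zeta)&\le2^h\Pi_{\alpha''},\\
a_3(z_\alpha-\zeta)&\le\textstyle\sum_j(1-\chi_j)[\pi_j]_+ .
\end{aligned}$$
Here the $i$-th inequality follows from the preceding estimates if $a_i>0$, and it is trivial if $a_i\le0$. Adding the three inequalities proves the claim. □

### 4.2 Value for $\kappa$

**Theorem 4.3.** *Every solution of the homogeneous system satisfies*
$$\sum_j[\pi_j]_-\le2^{10m}\sigma\sum_j[\pi_j]_+ .$$

*Proof.* Let $\Pi=\sum_j[\pi_j]_+$, taken over all pairs. Ballast products are squares, so the Cauchy–Schwarz inequality gives
$$J^2\le16D_0^2\Pi/k_0\le4\sigma D_0\Pi .$$
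Put $U_h=7^m(1+\sigma/H_h)\Pi$, so that $U_0\ge\dots\ge U_m\ge\Pi$. By (6), Lemma 4.2 and $D_0=7^hH_hD_h$, a node of height $h$ satisfies
$$y_\alpha w_\alpha\le2^h\Pi+\frac J{H_h}|y_\alpha|-D_hy_\alpha^2\le2^h\Pi+\frac{J^2}{4D_hH_h^2}\le U_h. \tag{17}$$

We claim that also
$$y_\alpha z_\alpha\ge y_\alpha w_\alpha\ge-6^{m-h}U_h. \tag{18}$$
The first inequality follows from (6). By (9) and (12), the products in the final chain add up to $-\sigma y_ow_o$. This proves (18) at the root. If (18) holds at an inner node $\alpha$, then (15) and (17) give
$$\lambda y_{\alpha'}w_{\alpha'}\ge-(6^{m-h}+2)U_{h-1},\qquad y_{\alpha''}w_{\alpha''}\ge-(6^{m-h}+3)U_{h-1}.$$
As $\lambda\ge\frac12$, (18) holds at both children.

It remains to bound the negative products, which fall into three groups.

*The chain at a node of height $h$.* By (15), (17), (18) and (5),
$$\sum_j[\pi_j]_-\le2B_h(4+6^{m-h})U_{h-1}\le2\cdot42^m\Big(B_h+\frac{\sigma B_h}{H_{h-1}}\Big)\Pi\le6\cdot42^m\sigma\Pi .$$

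*A leaf pair.* By (6), (16) and (18),
$$x_\alpha s_\alpha\ge y_\alpha w_\alpha-\frac{J^2}{4D_0}\ge-6^mU_0-\sigma\Pi\ge-3\cdot42^m\sigma\Pi .$$

*The final chain.* By (17) and $\sigma\le H$,
$$\sum_j[\pi_j]_-\le\Pi+\sigma y_ow_o\le\Pi+\sigma U_m\le3\cdot7^m\sigma\Pi.$$

There are $2^m-1$ inner nodes and $2^m$ leaves. So the total is at most $9\cdot84^m\sigma\Pi\le2^{10m}\sigma\Pi$. □

### 4.3 Oscillation of the solutions

We now return to the inhomogeneous system.

**Lemma 4.4.** *Let $4/\gamma\le t\le8/\gamma$. Consider a nonnegative solution whose products are at most $\Gamma$ and whose ballast products are at least 4. Then*
$$|y_o-T_H(\gamma t/8)|\le\tfrac12 .$$
*If $|y_o|\le1$, then also $|F-T_{\sqrt\sigma}(y_o)|\le\frac14$.*

*Proof.* Lemma 3.1(a) and (9) give $|w_o|\le D_m$. Take the solution $(\bar x,\bar s)$ of Lemma 3.3 with the same $t$, the same ballast values and the same $w_o$. The difference of the two solutions is homogeneous and has $J=0$ and $\Delta w_o=0$. Its non-ballast products satisfy
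$$(x_j-\bar x_j)(s_j-\bar s_j)\le x_js_j\le\Gamma.$$
Lemma 4.2 and (6) yield $D_m(\Delta y_o)^2\le2^mn_1\Gamma$, which is the first claim.

For the second claim, compare the final chain with the two solutions of Lemma 3.1(b) that have $p_l=y_o$ and $q_0=\pm D_m/2$. Applying (12) to the differences gives $\frac12D_m|F-T_{\sqrt\sigma}(y_o)|\le n_1\Gamma$, and $D_m\ge8n_1\Gamma$. □

## 5 Complexity analysis

### 5.1 The lower bound

**Lemma 5.1.** *Assume (5), $K\ge2^{10m}\sigma$ and $n\ge2^{15m}H/(\sigma\gamma^2)$. There is a normalized $P_*(\kappa)$-HLCP of dimension $n$ for which every $\gamma$-path reaching $\nu\le\gamma/8$ has at least $H\sqrt\sigma/8$ segments. This remains true if the condition $x_js_j\ge\gamma\nu$ is imposed on the ballast pairs only.*

*Proof.* *Construction of the problem.* In the homogeneous system, the auxiliary variables vanish if all pairs vanish. We compare the number of equations, minus the number of auxiliary variables, with the number of pairs. It is larger by one at each inner node and at the final chain, and smaller by one at each leaf. So its total is $n_0$, and the pairs of the homogeneous solutions form a subspace of dimension at least $n_0$.

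By (10) we may add $n-n_0$ independent pairs with $x_j=s_j$ and $\hat x_j=\hat s_j=1$. This gives a subspace $L_0\subset\mathbb R^{2n}$ of dimension at least $n$. By Theorem 4.3 it satisfies (1). In particular it meets $\{s=-x\}$ only in 0, so its dimension is exactly $n$.

Let $\xi$ equal $\gamma/8$ on the leaf pairs and 0 elsewhere. By (8) and Lemma 3.2, the solutions with parameter $t$ form the set
$$(\hat x,\hat s)+(t-1)(\xi,0)+L_0.$$
Choose $Q,R\in\mathbb R^{n\times n}$ so that $L=\{(u/\hat x,w/\hat s):(u,w)\in L_0\}$. Put $x^*=\xi/\hat x$, $s^*=0$ and $b=Qx^*$. Since $\hat x\hat s=e$ and $\xi\le\hat x$, this problem is $P_*(\kappa)$ and normalized. By (2), if $(x,s)$ is feasible for $(P_\nu)$, then $(t\hat xx,t\hat ss)$ solves the tree system with $t=1/\nu$.

*Counting the segments.* On a $\gamma$-path the products $t^2x_js_j$ lie in $[\gamma t,t/\gamma]$. So Lemma 4.4 applies while $\gamma t/8$ runs through $[\frac12,1]$, and it uses the lower bound for ballast pairs only.

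The multiples of $2/H$ divide this part of the path into $H/4$ arcs. On each arc $y_o$ crosses the whole interval $[-\frac12,\frac12]$. It therefore passes in order through $\sqrt\sigma/2+1$ consecutive multiples of $2/\sqrt\sigma$, and at these points $F$ has alternating signs. Altogether $F$ changes sign at least $H\sqrt\sigma/8$ times.

By (4), $\nu F$ is a linear function of $(x,s,\nu)$. Along a polygonal line, such a function has at most as many sign changes as there are segments. □

Choosing the parameters gives the main result.

**Theorem 5.2.** *Let $0<\gamma<1$, let $n$ be sufficiently large in terms of $\gamma$, and let*
$$7\sqrt{\log n}\le\log K\le n^{1/16}.$$
*There is a normalized $P_*(\kappa)$-HLCP of dimension $n$ for which every $\gamma$-path reaching $\nu\le\gamma/8$ has at least*
$$2^{-127}\gamma^2\,\frac{K^{3/2}\,n^{1-60/\log K}}{(\log K)^{30}} \tag{19}$$
*segments. If moreover $K\ge n^\eta$, with $\eta>0$ and $\gamma$ fixed, this number is $\Omega(K^{3/2}n/\log^{30}K)$.*

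*Proof.* Put $\Lambda=\log K$ and $M=\lceil\log\Lambda+2(\log n)/\Lambda\rceil+3$, so that $2^M\le16\Lambda n^{2/\Lambda}$. Let $a$ be the largest even integer not exceeding $\Lambda-10M$, and let
$$c=a+\lfloor\log(\gamma^2n)\rfloor-15M.$$
We have
$$10M\le10\log\Lambda+\tfrac{20}{49}\Lambda+40,\qquad 2^{15M}\le2^{60}n^{15/16+30/\Lambda}.$$
So for large $n$ we get $a\ge\Lambda/2\ge4$ and $c\ge a$.

Take $\sigma=2^a$ and $H=2^c$. Define $B_h=\min\{2H_{h-1},\sigma,H/H_{h-1}\}$ until $H_m=H$. Then (5) holds. While the first term is the minimum, $1+\log H_h$ doubles at each step. Afterwards $\log H_h$ grows by $a$ at each step except the last. Hence
$$m\le\lceil\log a\rceil+\lceil c/a\rceil\le\log\Lambda+3+2(\log n)/\Lambda\le M.$$
Thus Lemma 5.1 applies, and
$$\frac{H\sqrt\sigma}8=2^{3a/2+(c-a)-3}\ge2^{-30M-7}\gamma^2K^{3/2}n.$$
This implies (19). If $K\ge n^\eta$, then $n^{60/\log K}\le2^{60/\eta}$. □

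Taking $K=n^\eta$ with $\eta$ large, and then with $\eta$ small, gives the two exponent restrictions stated in the introduction.

**Corollary 5.3.** *Take the problem of Theorem 5.2 with $\gamma=1/4$. Starting from $(e,e)$, perform steps (3), choosing $\theta\in[0,\frac12]$ arbitrarily at each step. If all iterates are positive, then the number of steps needed to reach $\nu\le1/32$ is at least (19).*

*Proof.* The arithmetic-geometric mean inequality and (3) give $x^+s^+\le\nu e\le2\nu^+e$. So every iterate satisfies $xs\le2\nu e$. Along a step, the vector of products is a convex combination of $xs$, $\sqrt{\nu xs}$ and $x^+s^+$. It is therefore at most $2\nu e\le4\nu^+e$.

A ballast pair has $x_j=s_j$, so (3) gives $x_j^+=\sqrt\nu$. By induction, its product is at least $\nu$ throughout the step. The last statement of Lemma 5.1 now applies. □

### 5.2 Upper bounds for arbitrary $\kappa$

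Let $(P)$ be a normalized $P_*(\kappa)$-HLCP. For a parameter $\omega\ge1$ put
$$\tau=\frac1{1000\,\omega\sqrt K},\qquad\theta=\frac\tau{Kn},\qquad U=30\sqrt K\tau\le0.03 .$$
Let $(x,s)>0$ be feasible for $(P_\nu)$, with $\|\nu/(xs)-e\|\le\tau$. Then $f=\nu^+/(xs)-e$ satisfies $\|f\|\le\tau+\theta\sqrt n\le2\tau$. For $\|d\|_\infty\le\frac12$ consider the linear system
$$Q(xu)+R(sw)=\theta\nu r^0,\qquad(e+d)u+w=f. \tag{20}$$
Let $Z_d\,g$ denote the solution $(u,w)$ when the right-hand sides are replaced by $0$ and $g$.

**Lemma 5.4.** *System (20) has a unique solution $z(d)=(u(d),w(d))$. Moreover, $\|Z_d\|\le4\sqrt K$ and $\|z(d)\|\le U$.*

*Proof.* Let $(u,w)$ solve the system with right-hand sides $0$ and $g$, and put $u'=(e+d)u$. Then
$$4(xu)(sw)=\frac{xs}{e+d}\big(g^2-(u'-w)^2\big).$$
The entries of $xs/(e+d)$ differ by a factor of at most 4, so Lemma 2.1 gives $\|u'-w\|\le2\sqrt K\|g\|$. Together with $u'+w=g$, this proves nonsingularity and the bound on $Z_d$.

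The vectors $\bar u=\theta\nu(x^*-e)/x$ and $\bar w=\theta\nu(s^*-e)/s$ satisfy the first equation in (20). By Lemma 2.2,
$$\|\bar u\|+\|\bar w\|\le\theta(1+\tau)e^T(x+s)\le3\tau.$$
Since $z(d)=(\bar u,\bar w)+Z_d(f-(e+d)\bar u-\bar w)$, we get $\|z(d)\|\le3\tau+26\sqrt K\tau\le U$. □

For $(u,w)=z(d)$, the point $x^+=x(e+u)$, $s^+=s(e+w)$ is feasible for $(P_{\nu^+})$. The segment leading to it lies in $\mathcal N(\frac12)$, and
$$x^+s^+=\nu^+e+xs\,u\,(w-d). \tag{21}$$

**Theorem 5.5.** *For $0<\bar\nu<1$, every normalized $P_*(\kappa)$-HLCP has a $\frac12$-path that reaches $\nu\le\bar\nu$ with at most $\lceil1000K^{3/2}n\ln(1/\bar\nu)\rceil$ segments.*

*Proof.* Take $\omega=1$. The map $d\mapsto w(d)$ is continuous and sends the ball $\|d\|\le U$ into itself, so it has a fixed point by Brouwer's theorem. By (21), the corresponding step ends on the central path. Repeating this step proves the theorem. □

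For a somewhat larger $\omega$ the fixed point can be computed. The observation that the handicap need not be paid for again during recentering is due to Ma, Végh and Vladu [2], who use weighted norms. We use a rank-one argument instead.

**Algorithm 1.** Put $\omega=\min\{K^{1/4},\sqrt n\}$ and $(x,s,\nu)=(e,e,1)$. While $\nu>\bar\nu$, do the following.

1. Starting from $d=0$, repeat $d:=w(d)$ exactly $\lceil\log(2\sqrt K)\rceil$ times.
2. Set $(x,s,\nu):=\big(x(e+u(d)),\ s(e+w(d)),\ (1-\theta)\nu\big)$.

**Theorem 5.6.** *For a normalized $P_*(\kappa)$-HLCP and $0<\bar\nu\le\frac12$, Algorithm 1 follows a $\frac12$-path. The number of linear systems it solves is*
$$O\Big(\min\{K^{7/4}n,\ K^{3/2}n^{3/2}\}\,\log(2K)\,\log\frac1{\bar\nu}\Big).$$

*Proof.* It suffices to show that the condition $\|\nu/(xs)-e\|\le\tau$ is preserved. Subtracting two copies of (20) gives
$$z(d')-z(d)=-Z_d\big((d'-d)u(d')\big). \tag{22}$$

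Let $\|d\|\le U$ and $(\tilde u,\tilde w)=Z_de_j$. For $i\ne j$ we have $\tilde u_i\tilde w_i\le0$, so (1) forces $\tilde u_j\tilde w_j\ge0$. Since $(1+d_j)\tilde u_j+\tilde w_j=1$, it follows that $0\le\tilde u_j\le\frac43$. With $d'=d+e_j/4$, equation (22) gives
$$u_j(d)=(1+\tilde u_j/4)\,u_j(d'),\qquad|u_j(d')|\,\|Z_de_j\|\le8U.$$
Therefore $|u_j(d)|\,\|Z_de_j\|\le11U$.

By (22), the derivative of $z$ at $d$ in a unit direction $h$ is $-Z_d(h\,u(d))$. Its norm is at most $11U\sqrt n$. For a second estimate, note that at most $\sqrt K$ indices have $|u_j(d)|>UK^{-1/4}$. They contribute at most $11UK^{1/4}$. By Lemma 5.4, the other indices contribute at most $4UK^{1/4}$.

So $w(\cdot)$ is Lipschitz on the ball with constant $15U\omega<\frac12$, and after $k$ repetitions $\|w(d)-d\|\le2^{-k}U$. By (21) and the choice of $k$,
$$\|\nu^+/(x^+s^+)-e\|\le2^{1-k}U^2\le2^{1-k}\sqrt K\tau\le\tau. \qquad\square$$

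### 5.3 A sublinear bound for $\kappa<1/4$

In this subsection $(P)$ is normalized and $K<2$. For an interval $I=[\nu',\nu]\subset(0,1]$ define
$$E_j(I)=\Big(\sqrt{x_j(\nu)s_j(\nu')}-\sqrt{x_j(\nu')s_j(\nu)}\Big)^2,\qquad E(I)=\sum_jE_j(I).$$

**Lemma 5.7.** *Let $0<\nu_0\le1$, and divide $[\nu_0/2,\nu_0]$ into $2^l$ equal intervals. The sum $\mathcal E_l$ of $E(I)$ over these intervals is at most $9n\nu_0(K/2)^l$.*

*Proof.* Let $(x,s)$ and $(x',s')$ be the centers at $\nu_0$ and $\nu_0/2$. By (2), $(x-2x'+x^*,\,s-2s'+s^*)\in L$. Lemmas 2.1 and 2.2 give
$$\mathcal E_0\le x^Ts'+s^Tx'\le\tfrac K2(3+2K)n\nu_0\le7n\nu_0 .$$

The increments of the path over $I$ satisfy $\Delta x_j\Delta s_j=(\sqrt\nu-\sqrt{\nu'})^2-E_j(I)$. Let $I$ be one of the $2^l$ intervals, with halves $I_1$ and $I_2$. The difference $(u,w)$ of the increments over the two halves lies in $L$, and
$$u_jw_j=g^2+E_j(I)-2E_j(I_1)-2E_j(I_2).$$
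Here $g$ is the corresponding second difference of $\sqrt\nu$, so $|g|\le4^{-l}\sqrt{\nu_0}$. Applying Lemma 2.1 and summing over $I$, we get
$$\mathcal E_{l+1}\le\tfrac K2(\mathcal E_l+8^{-l}n\nu_0).$$
Hence $(2/K)^l\mathcal E_l\le\mathcal E_0+\frac43n\nu_0$. □

**Lemma 5.8.** *Let $\tau=1/32$ and $c=\tau/24$. Let $(x,s)$ be feasible for $(P_\nu)$, with $\delta(x,s;\nu)\le\tau$. If $\theta\sqrt n\le c$ and $E([\nu^+,\nu])\le c^2\nu$, then the step (3) gives a positive point with $\delta(x^+,s^+;\nu^+)\le\tau$.*

*Proof.* Put $a=\sqrt{x/x(\nu)}$ and $a'=\sqrt{s/s(\nu)}$. Then $aa'=v$ and
$$(x-x(\nu))(s-s(\nu))=\nu\big((e-v)^2-(a-a')^2\big).$$
Lemma 2.1 gives $\|a-a'\|\le\sqrt2\,\tau$. So the entries of $a'/a$ lie in $[\frac12,2]$.

Next put $p=\sqrt{x(\nu^+)/x(\nu)}$ and $p'=\sqrt{s(\nu^+)/s(\nu)}$. Then $\|p-p'\|\le c$, and $(1-\theta)^{1/4}$ lies between $p_j$ and $p_j'$. Hence $\|p-e\|,\|p'-e\|\le2c$. The scaled increments
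$$h_x=\frac vx\big(x(\nu^+)-x(\nu)\big)=\frac{a'}a(p^2-e),\qquad h_s=\frac vs\big(s(\nu^+)-s(\nu)\big)=\frac a{a'}(p'^2-e)$$
therefore satisfy $\|h_x\|+\|h_s\|\le24c=\tau$.

By (3), $vx^+/x=e+g$ and $vs^+/s=e-g$ for some vector $g$. The step and the increment of the path differ by an element of $L$. So Lemma 2.1 gives
$$\|2g-h_x+h_s\|\le\sqrt2\,\|2(e-v)-h_x-h_s\|\le3\sqrt2\,\tau .$$
Thus $\|g\|\le3\tau$, and the new point is positive. Since $x^+s^+=\nu(e-g^2)$,
$$\delta(x^+,s^+;\nu^+)\le\frac{\theta\sqrt n+\|g\|^2}{\sqrt{1-\theta}}\le2(c+9\tau^2)\le\tau.\qquad\square$$

We choose $\theta$ by bisection. To traverse an interval of values of $\nu$, try the step (3) across the whole interval. Accept it if the new point is positive and has $\delta\le1/32$. Otherwise, traverse the two halves in turn by the same rule. Apply this procedure to $[\frac12,1],[\frac14,\frac12],\dots$

**Theorem 5.9.** *Let $0\le\kappa<\frac14$ and $\beta=1/(2-\log(1+4\kappa))$, so that $\frac12\le\beta<1$. For a normalized $P_*(\kappa)$-HLCP and $0<\bar\nu\le\frac12$, the bisection rule reaches $\nu\le\bar\nu$ after*
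$$O\Big(\frac{n^\beta}{1-4\kappa}\log\frac1{\bar\nu}\Big)$$
*full-Newton steps, including the rejected ones.*

*Proof.* On $[\nu_0/2,\nu_0]$ the number of trials is one more than twice the number of rejections. A rejected interval violates one of the last two hypotheses of Lemma 5.8.

At depth $l$ we have $\theta\le2^{-l}$, so only $O(\sqrt n)$ intervals in total violate $\theta\sqrt n\le c$. By Lemma 5.7, at most $\min\{2^l,\,18c^{-2}n(K/2)^l\}$ intervals of depth $l$ violate the bound on $E$. At $l=\beta\log n$, both $2^l$ and $n(K/2)^l$ equal $n^\beta$. Summing the two geometric series gives $O(n^\beta/(2-K))$. □

## 6 Concluding remarks and further research

For $n^\eta\le K\le2^{n^{1/16}}$, no choice of directions or step sizes within a fixed two-sided neighborhood improves the bound $O(K^2n)$ of [4] by more than $\sqrt K$, apart from logarithmic factors. The lower bound is asymptotic, and its constants are very poor. It concerns a constant reduction of the residual, so it does not show that the factor $\log(1/\varepsilon)$ is necessary. It does not cover one-sided neighborhoods, curved steps, other starting points, or methods that reformulate the problem.

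Two questions are left open here. The first is whether the path of Theorem 5.5 can be followed without the extra factor $\min\{K^{1/4},\sqrt n\}$ of Theorem 5.6. The second is the exact exponent of $n$ for each fixed $\kappa>0$.
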